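# Monotonicity and Entropy Production of Truncated Conjugate-Gradient Algorithms With Application to Multicomponent Diffusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when $k$ preconditioned conjugate-gradient steps, started from zero and performed in exact arithmetic, give a dissipative approximation of a generalized inverse of a symmetric positive semidefinite matrix. We first regard the $k$th iterate as a function of the right member and compute its best monotonicity constant from the preconditioned spectrum. This function is monotone for all problems of condition number at most $\kappa$ if and only if $\kappa\le3+2\sqrt2$ for $k=1$, $\kappa\le2$ for even $k$, and $\kappa\le1+4^{1/k}$ for odd $k\ge3$. We then consider the matrix obtained by iterating on each column separately, with a diagonal preconditioner and a constraint projector of bounded norm. If $\kappa<2$, the number of steps which guarantees a positive quadratic form is bounded independently of the dimension $\omega$. If $\kappa>2$, it is asymptotic to $\log\omega/(2\log(1/\varrho))$, where $\varrho$ is the Chebyshev convergence factor for $\kappa-1$ rather than $\kappa$. Both results remain sharp for Stefan-Maxwell matrices with the mixture-averaged preconditioner, when arbitrary positive binary diffusion coefficients are allowed.

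## 1. INTRODUCTION

### 1.1. Truncated Algorithms as Transport Laws

Diffusion velocities in a gas mixture are obtained from a constrained singular system

$$G\alpha=\beta,\qquad \alpha\in\mathscr C, \tag{1.1}$$

where $G\in\mathbb R^{\omega,\omega}$ is symmetric positive semidefinite, $\beta\in R(G)$ collects the driving forces, and the subspace $\mathscr C$ expresses mass conservation. In a flow computation, (1.1) is solved at every grid point by a few steps of an iterative method. The truncated method then serves as the transport law, and it should be dissipative in its own right.

Ern and Giovangigli [3], extending [4], proved that this is so for stationary methods. For a symmetric P-regular splitting, each projected partial sum is symmetric and positive definite on $R(G)$. They also introduced a projected conjugate-gradient algorithm, which is usually faster. They set it aside for the diffusion matrix because, before convergence, neither symmetry nor positive entropy production is guaranteed [3, Remark 4.6]. We ask whether dissipativity can really be lost, and exactly what is needed to keep it.

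Let $F_k(\beta)$ be the $k$th projected conjugate-gradient iterate. It can be used in two ways.

The first is to apply $F_k$ directly to the driving forces. This gives a nonlinear flux law, for which $\langle F_k(\beta),\beta\rangle>0$ when $\beta\neq0$ [3, Theorem 3.12]. The ellipticity of the resulting diffusion operator requires more, namely the monotonicity property

$$\langle F_k(\beta)-F_k(\beta'),\beta-\beta'\rangle\ge0,\qquad \beta,\beta'\in R(G). \tag{1.2}$$

We characterize (1.2) in terms of the preconditioned spectrum and deduce the sharp thresholds stated in the abstract. Above the threshold, the linearized law can have the wrong sign, and for even $k$ this can happen at a right member for which the residual is zero.

The second way is to compute each column of the diffusion matrix by $k$ steps. Put

$$\rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For diagonal preconditioners and bounded projectors, the usual estimate, summed over the columns, gives a positive entropy production after about $\log\omega/(2\log(1/\rho_\kappa))$ steps. We show that the dependence on $\omega$ disappears when $\kappa<2$. When $\kappa>2$ it is real, and the correct asymptotic count is obtained by replacing $\rho_\kappa$ with $\rho_{\kappa-1}$.

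The closest earlier work is that of Gratton, Titley-Peloquin, Toint, and Tshimanga Ilunga [5], who obtained the Jacobian of the iterate with respect to the right member and bounded its norm; see also [2]. Their formula is our starting point. Monotonicity depends on the symmetric part of this Jacobian, which we maximize and minimize no further than needed to find the exact constant in (1.2). The reduction to $k+1$ eigenvalues used for this purpose is modeled on Greenbaum's analysis of the worst-case error [6]. Columnwise iterations for approximate inverses were studied by Chow and Saad [1]. Venkovic and Anzt [11] recently addressed the indefiniteness of sparse approximate inverses by means of global iterations, in which all columns share the same coefficients. To our knowledge, neither the thresholds for (1.2) nor the sharp number of columnwise steps has been determined before.

Section 2 describes the residual polynomials. Sections 3 and 4 treat the two uses of $F_k$. Section 5 applies the results to multicomponent diffusion and contains the extremal examples.

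### 1.2. Notation and Preliminaries

We write $N(G)$ and $R(G)$ for the nullspace and range of $G\ne0$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $e_l$ for the coordinate vectors. We assume that $N(G)\oplus\mathscr C=\mathbb R^\omega$, and $P$ denotes the projector onto $\mathscr C$ along $N(G)$. Thus $P^t$ is a projector onto $R(G)$. The solution of (1.1) is $Z\beta$, where $Z$ is the generalized inverse with range $\mathscr C$ and nullspace $\mathscr C^\perp$. This matrix is symmetric and positive definite on $R(G)$ [3, Proposition 2.2], and we put $\|\beta\|_Z=\langle Z\beta,\beta\rangle^{1/2}$.

Let $M$ be symmetric positive definite and let $k\ge1$. We define $F_k(\beta)=Px_k$, where $x_k$ is the $k$th conjugate-gradient iterate with preconditioner $M$ and $x_0=0$. The iterates are kept constant once the residual vanishes.

Let $A$ be the restriction of $M^{-1/2}GM^{-1/2}$ to its range $\mathscr H$, and let $\Sigma$ be the set of distinct eigenvalues of $A$. The *condition number* of the problem is $\max\Sigma/\min\Sigma$. Multiplying $M$ by a positive constant does not change $F_k$. When the condition number is at most $\kappa$, we may therefore assume that $\Sigma\subset[1,\kappa]$.

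To $\beta\in R(G)$ we associate $u=A^{-1/2}M^{-1/2}\beta\in\mathscr H$. Let $\Pi_u$ be the orthogonal projector onto $\operatorname{span}(Au,\dots,A^ku)$, and put $E(u)=u-\Pi_uu$. The minimization property of conjugate gradients [7] reads

$$Z\beta=PM^{-1/2}A^{-1/2}u,\qquad F_k(\beta)=PM^{-1/2}A^{-1/2}\bigl(u-E(u)\bigr).$$

Consequently, if $u'$ is associated with $\beta'\in R(G)$,

$$\|\beta\|_Z=\|u\|,\qquad \langle F_k(\beta),\beta'\rangle=\langle u-E(u),u'\rangle. \tag{1.3}$$

For $t\in\Sigma$, let $m(t)$ be the squared norm of the component of $u$ in the corresponding eigenspace. The *grade* of $u$, or of $\beta$, is the number of points in the support of $m$. If the grade is at most $k$, then $E(u)=0$. If it is at least $k$, then $E(u)=\phi(A)u$ for a unique polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$. This *residual polynomial* is characterized by

$$\sum_{t\in\Sigma}m(t)\phi(t)\psi(t)=0,\qquad \psi\in\mathscr P_k^0, \tag{1.4}$$

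where $\mathscr P_k^0$ is the space of polynomials of degree at most $k$ which vanish at zero. In other words, $\phi$ is the $k$th orthogonal polynomial for the spectral measure of $M^{-1/2}\beta$. It has $k$ zeros, all in $[\min\Sigma,\max\Sigma]$ [10].

## 2. RESIDUAL POLYNOMIALS

In Sections 2 and 3 we assume that $\Sigma$ has more than $k$ elements, since otherwise $F_k=Z$ on $R(G)$.

### 2.1. Derivative of the Error

Formula (2.1) below is the Jacobian formula of [5], written in our variables. We include its short derivation.

**LEMMA 2.1.** *The map $E$ is continuous on $\mathscr H$ and smooth on the open set $\Omega$ of vectors of grade at least $k$. For $u\in\Omega$,*

$$E'(u)=(I-2\Pi_u)\phi(A). \tag{2.1}$$

*If $h=h_1+h_2$ with $h_2=\Pi_uh$, then*

$$\langle E'(u)h,h\rangle=\langle\phi(A)h_1,h_1\rangle-\langle\phi(A)h_2,h_2\rangle. \tag{2.2}$$

*Proof.* On $\Omega$ the vectors $Au,\dots,A^ku$ are independent, so that $\phi$ depends smoothly on $u$. Its derivative $\dot\phi$ in the direction $h$ belongs to $\mathscr P_k^0$. Differentiating (1.4) gives

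$$\langle\dot\phi(A)u+2\phi(A)h,\ \psi(A)u\rangle=0,\qquad\psi\in\mathscr P_k^0,$$

that is, $\dot\phi(A)u=-2\Pi_u\phi(A)h$. This proves (2.1). The left side of (2.2) is then $\langle\phi(A)(h_1+h_2),h_1-h_2\rangle$, and the mixed terms cancel.

If $u^*\notin\Omega$, some polynomial $g$ of degree at most $k$ with $g(0)=1$ satisfies $g(A)u^*=0$. Then $\|E(u)\|\le\|g(A)(u-u^*)\|$, which gives continuity at $u^*$. ∎

### 2.2. Reduction to $k+1$ Eigenvalues

For a set $S\subset\Sigma$ with $k+1$ elements and for $t\in S$, we define

$$L_S(t)=\prod_{s\in S\setminus\{t\}}\Bigl(1-\frac ts\Bigr). \tag{2.3}$$

These numbers alternate in sign along $S$, and the first one lies in $(0,1)$. Lagrange interpolation gives

$$g(0)=\sum_{t\in S}\frac{g(t)}{L_S(t)},\qquad \deg g\le k. \tag{2.4}$$

Given positive weights $w_t$, $t\in S$, of sum one, we define a polynomial and a measure on $S$ by

$$\phi_{S,w}(x)=\sum_{t\in S}w_t\prod_{s\in S\setminus\{t\}}\Bigl(1-\frac xs\Bigr),\qquad m_{S,w}(t)=\frac1{w_tL_S(t)^2}. \tag{2.5}$$

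We have $\phi_{S,w}(t)=w_tL_S(t)$, and hence $m_{S,w}\phi_{S,w}=1/L_S$ on $S$. By (2.4), $\phi_{S,w}$ is the residual polynomial for $m_{S,w}$.

**LEMMA 2.2.** *Let $u\in\Omega$ have weights $m$ and residual polynomial $\phi$. Then $m$ is a nonnegative combination of point masses at zeros of $\phi$ and of measures $m_{S,w}$ for which $\phi_{S,w}=\phi$. Moreover, $\phi(x)\le\max_{S,t}L_S(t)$ for every $x\in\Sigma$.*

*Proof.* With $\phi$ fixed, (1.4) consists of $k$ linear equations for $m$. The cone of their nonnegative solutions is generated by solutions with at most $k+1$ atoms. Atoms at zeros of $\phi$ are solutions by themselves and can be split off.

Let $\tilde m\neq0$ be a solution with at most $k+1$ atoms, none of them at a zero of $\phi$, and normalize it by $\sum\tilde m\phi^2=1$. Applying (1.4) to $g-g(0)\phi$ gives $\sum\tilde m\phi g=g(0)$ for all $g$ of degree at most $k$. The support $S$ of $\tilde m$ must therefore have $k+1$ points, and $\tilde m\phi=1/L_S$ by (2.4). With $w=\tilde m\phi^2$ we obtain $\phi=wL_S$ on $S$. Hence $\phi=\phi_{S,w}$ and $\tilde m=m_{S,w}$.

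If the grade exceeds $k$, such a solution must occur. Then (2.5) shows that $\phi$ is a convex combination of products $\prod_{s\in S'}(1-x/s)$ over sets $S'\subset\Sigma$ with $k$ elements. If the grade equals $k$, then $\phi$ is one such product. At $x\in\Sigma$, each product equals either $0$ or $L_{S'\cup\{x\}}(x)$, which proves the last assertion. ∎

## 3. MONOTONE FLUX LAWS

### 3.1. A Spectral Criterion

We introduce the positive number

$$\Lambda_k=\max\Bigl\{L_S(t),\ -\tfrac14\bigl(L_S(s)+L_S(t)\bigr)\Bigr\}, \tag{3.1}$$

where the maximum is taken over all $S\subset\Sigma$ with $k+1$ elements and all distinct $s,t\in S$.

**THEOREM 3.1.** *The largest real constant $c$ such that*

$$\langle F_k(\beta)-F_k(\beta'),\beta-\beta'\rangle\ge c\,\|\beta-\beta'\|_Z^2,\qquad\beta,\beta'\in R(G),$$

*is $c=1-\Lambda_k$. In particular, $F_k$ is monotone if and only if $\Lambda_k\le1$.*

*Proof.* By (1.3), $1-c$ is the supremum of $\langle E(u)-E(u'),u-u'\rangle/\|u-u'\|^2$. The complement of $\Omega$ is a finite union of proper subspaces, so a segment issuing from a point of $\Omega$ meets it in finitely many points. The mean value theorem and the continuity of $E$ therefore give

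$$1-c=\sup\bigl\{\langle E'(u)h,h\rangle;\ u\in\Omega,\ \|h\|=1\bigr\}.$$

We first bound this supremum by $\Lambda_k$, using (2.2). Lemma 2.2 gives $\langle\phi(A)h_1,h_1\rangle\le\Lambda_k\|h_1\|^2$. Since $h_2=\psi(A)u$ for some $\psi\in\mathscr P_k^0$, it remains to prove that

$$\sum_t m(t)\bigl(\Lambda_k+\phi(t)\bigr)\psi(t)^2\ge0. \tag{3.2}$$

This inequality is linear in $m$, and it is clear for a point mass at a zero of $\phi$. By Lemma 2.2 we may thus take $m=m_{S,w}$ and $\phi=\phi_{S,w}$.

Put $z_t=\psi(t)/L_S(t)$. Then $\sum z_t=0$ by (2.4), and

$$\sum_t m\psi^2=\sum_t\frac{z_t^2}{w_t}\ge\Bigl(\sum_t|z_t|\Bigr)^2,\qquad \sum_t m\phi\psi^2=\sum_tL_S(t)z_t^2. \tag{3.3}$$

We may assume that $z\ne0$, and scale it so that its positive and negative parts each have sum one. It then suffices to show that

$$-\sum_tL_S(t)z_t^2\le4\Lambda_k. \tag{3.4}$$

If $k=1$, then $z=\pm(1,-1)$, and (3.4) follows from (3.1).

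Let $k\ge2$. The positive and negative parts of $z$ have disjoint supports, and the squares of the entries of each part have sum at most one. The left side of (3.4) is thus at most the sum of the two largest numbers among $\max(-L_S(t),0)$, $t\in S$. If $k\ge3$, at least two values of $L_S$ are negative, and (3.4) follows from (3.1). If $k=2$ and $S=\{t_0<t_1<t_2\}$, only $L_S(t_1)$ is negative, and

$$-L_S(t_1)=\Bigl(\frac{t_1}{t_0}-1\Bigr)\Bigl(1-\frac{t_1}{t_2}\Bigr)\le\Bigl(\frac{t_2}{t_0}-1\Bigr)\Bigl(\frac{t_2}{t_1}-1\Bigr)=L_S(t_2)\le\Lambda_k. \tag{3.5}$$

This proves (3.2).

Conversely, fix $S$ and $t\in S$. Choose $u$ whose weights have support $S\setminus\{t\}$, and let $h$ be an eigenvector for $t$. Then $\Pi_uh=0$, so that

$$E'(u)h=L_S(t)h. \tag{3.6}$$

Next fix distinct $s,t\in S$, and choose $u$ with weights $m_{S,w}$. Let $\psi$ be the polynomial of degree at most $k$ for which $z_s=1$, $z_t=-1$, and all other entries of $z$ vanish. By (2.4), $\psi\in\mathscr P_k^0$. For $h=\psi(A)u$, formulas (2.2) and (3.3) give

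$$\frac{\langle E'(u)h,h\rangle}{\|h\|^2}=-\frac{L_S(s)+L_S(t)}{1/w_s+1/w_t}.$$

Letting $w_s$ and $w_t$ tend to $1/2$ shows that the supremum is at least $\Lambda_k$. ∎

**REMARK 3.2.** By (3.5), $F_2$ is monotone if and only if $L_S(t_2)\le1$ for all $S$. This says that the largest element of $\Sigma$ does not exceed the sum of the two smallest.

### 3.2. Condition Number Thresholds

**THEOREM 3.3.** *The map $F_k$ is monotone for every problem of condition number at most $\kappa$ if and only if $\kappa\le\kappa_k$, where*

$$\kappa_k=\begin{cases}3+2\sqrt2&\text{if }k=1,\\ 2&\text{if }k\text{ is even},\\ 1+4^{1/k}&\text{if }k\ge3\text{ is odd}.\end{cases} \tag{3.7}$$

*Proof.* Let $\Sigma\subset[1,\kappa]$ with $\kappa>1$, and put $c=\kappa-1$. Every factor in (2.3) has modulus at most $c$, so that $\Lambda_k\le c^k$. This proves sufficiency for even $k$.

For $k=1$ and $S=\{s<t\}$, we have $L_S(t)<0<L_S(s)<1$ and

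$$-\bigl(L_S(s)+L_S(t)\bigr)=\frac ts+\frac st-2.$$

This quantity is at most $4$ exactly when $t/s\le3+2\sqrt2$. Both assertions follow for $k=1$.

Let $k\ge3$ be odd, and let $s<t$ belong to $S$. We claim that

$$-\bigl(L_S(s)+L_S(t)\bigr)\le c^k. \tag{3.8}$$

This is clear if $s=\min S$, because then $L_S(s)>0$. Otherwise write $s=1+cx$. The product $L_S(s)$ has a factor of modulus at most $s-1=cx$. The product $L_S(t)$ has the factor $1-t/s$, of modulus at most $\kappa-s=c(1-x)$. Hence $|L_S(s)|+|L_S(t)|\le c^k$, which proves (3.8).

Suppose now that $L_S(t)>0$. If $t=\min S$, then $L_S(t)<1$. Otherwise at least two points of $S$ lie below $t$ and, since $k$ is odd, at least one lies above. Writing $t=1+cx$, we obtain

$$L_S(t)\le c^kx^2(1-x)\le\tfrac4{27}c^k.$$

Together with (3.8), this gives $\Lambda_k\le1$ whenever $c^k\le4$.

For necessity when $k\ge2$, let $k$ points of $S$ tend to $1$ and the last one to $\kappa$. The last value of $L_S$ tends to $(-c)^k$, and the others tend to zero. The maximum in (3.1) over this set $S$ thus tends to $c^k$ for even $k$ and to $c^k/4$ for odd $k$. It exceeds one in the limit if $\kappa>\kappa_k$. ∎

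**REMARK 3.4.** The thresholds do not improve as $k$ grows. For fixed $\kappa>2$, the proof shows that the worst monotonicity constant tends to $-\infty$ exponentially, although the worst relative error tends to zero. On the other hand, suppose that the stationary method with the same $M$ has convergence factor at most $1/3$. Then $\Sigma\subset[2/3,4/3]$, and every $F_k$ is monotone.

## 4. COLUMNWISE APPROXIMATE INVERSES

### 4.1. The Number of Steps

In this section $M$ is diagonal. Since $Z=ZP^t$, the columns of $Z$ are the vectors $ZP^te_l$. We denote by $Z_{[k]}$ the matrix with columns $F_k(P^te_l)$, and we measure its error by

$$\mathrm{err}_k=\max\bigl\{|\langle(Z-Z_{[k]})d,d'\rangle|;\ d,d'\in R(G),\ \|d\|_Z=\|d'\|_Z=1\bigr\}.$$

This number also bounds the antisymmetric part of $Z_{[k]}$ on $R(G)$. If $\mathrm{err}_k<1$, then

$$\langle Z_{[k]}d,d\rangle>0,\qquad d\in R(G)\setminus\{0\}. \tag{4.1}$$

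We fix $\kappa>1$ and $p\ge1$, and call a problem *admissible* if its condition number is at most $\kappa$ and $\|M^{1/2}PM^{-1/2}\|_2\le p$. The second condition always holds when $G$ is nonsingular. For $\kappa>2$ we put $\varrho=\rho_{\kappa-1}$. Throughout this section, $C$ denotes constants which depend only on $\kappa$.

**THEOREM 4.1.** *For every admissible problem of size $\omega$,*

$$\mathrm{err}_k\le p\sqrt\kappa\,(2k+1)(\kappa-1)^k. \tag{4.2}$$

*If $\kappa>2$, we also have*

$$\mathrm{err}_k\le Cp\,k^2\bigl(\sqrt\omega\,\varrho^k\bigr)^{(\kappa-2)/(\kappa-1)}. \tag{4.3}$$

**THEOREM 4.2.** *Let $k^*(\omega)$ be the least integer such that (4.1) holds for all $k\ge k^*(\omega)$ and all admissible problems of size at most $\omega$. If $\kappa<2$, then $k^*(\omega)$ is bounded. If $\kappa=2$, then $k^*(\omega)=o(\log\omega)$. If $\kappa>2$, then*

$$\lim_{\omega\to\infty}\frac{k^*(\omega)}{\log\omega}=\frac1{2\log(1/\rho_{\kappa-1})}. \tag{4.4}$$

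The idea is that columns whose residual polynomials are uniformly small on $[1,\kappa]$ can be summed without a factor $\sqrt\omega$. The remaining columns converge faster than the Chebyshev bound predicts, as the next lemma shows. We write $\|\cdot\|_\infty$ for the maximum norm on $[1,\kappa]$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**LEMMA 4.3.** *Let $\kappa>2$, and let $\mu$ be a probability measure on $[1,\kappa]$ with more than $k$ points in its support. Its $k$th orthogonal polynomial $\phi$, normalized by $\phi(0)=1$, satisfies*

$$\|\phi\|_\mu\,\|\phi\|_\infty^{1/(\kappa-2)}\le Ck^2\varrho^k. \tag{4.5}$$

We prove the lemma first, and then the two theorems. The lower bound in (4.4) rests on the example of Section 5.2.

### 4.2. An Inequality for Orthogonal Polynomials

The auxiliary measure below is the one associated with polynomials having a prescribed multiple zero on the unit circle, an extremal problem studied in [8]. We verify the properties that we need.

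*Proof of Lemma 4.3. Step 1: a potential on the unit circle.* Put $\epsilon=1/(\kappa-1)<1$ and

$$\Phi(w)=\Bigl(1+\frac{4\epsilon^2w}{(1-w)^2}\Bigr)^{1/2},\qquad|w|<1,$$

with the principal branch. The function $w/(1-w)^2$ omits $(-\infty,-1/4]$ and maps the upper half disk into the upper half plane. Hence $\operatorname{Re}\Phi>0$ in the disk, and $\operatorname{Im}\Phi>0$ in its upper half. Moreover, $\Phi(0)=1$, and $\Phi(w)-\epsilon(1+w)/(1-w)$ is continuous on the closed disk. The Herglotz representation is therefore

$$\Phi(w)=\int\frac{1+w\zeta}{1-w\zeta}\,d\tau(\zeta),\qquad\tau=\epsilon\delta_1+\sigma,\qquad d\sigma(e^{i\vartheta})=\Bigl(1-\frac{\epsilon^2}{\sin^2(\vartheta/2)}\Bigr)_+^{1/2}\frac{d\vartheta}{2\pi}.$$

The measure $\sigma$ has mass $1-\epsilon$ and is carried by the arc $J=\{e^{i\vartheta};\ |\sin(\vartheta/2)|\ge\epsilon\}$, on which $\Phi$ is real.

Let $\Psi(w)=\int\log|1-w\zeta|\,d\tau(\zeta)$. This function is continuous on the closed disk except at $w=1$, where it equals $-\infty$. It satisfies $\Psi(\bar w)=\Psi(w)$ and

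$$\partial_\vartheta\Psi(se^{i\vartheta})=\tfrac12\operatorname{Im}\Phi(se^{i\vartheta}),\qquad 0<s<1.$$

Thus $\Psi(se^{i\vartheta})$ is nondecreasing in $\vartheta\in[0,\pi]$ for every $s\le1$, and $\Psi=\Psi(-1)$ on $J$.

*Step 2: an estimate for each linear factor.* The function

$$t(e^{i\vartheta})=\frac{\kappa}{1+(\kappa-1)\sin^2(\vartheta/2)}$$

maps the circle onto $[1,\kappa]$, the point $1$ to $\kappa$, and the arc $J$ onto $[1,\kappa-1]$. With $r=\rho_\kappa$, we have $|1-re^{i\vartheta}|^2=4r\bigl(\epsilon+\sin^2(\vartheta/2)\bigr)$. It follows that

$$\Bigl|1-\frac{t(\zeta)}{t(y)}\Bigr|=r\,\frac{|1-\zeta y|\,|1-\zeta\bar y|}{|1-r\zeta|^2},\qquad|\zeta|=|y|=1.$$

For $\theta=t(y)$ and $|\xi|=1$, Step 1 now gives

$$\int\log\Bigl|1-\frac{t(\xi\zeta)}\theta\Bigr|\,d\tau(\zeta)=\log r+\Psi(\xi y)+\Psi(\xi\bar y)-2\Psi(r\xi)\le I_0, \tag{4.6}$$

where $I_0=\log r+2\Psi(-1)-2\Psi(r)$. Equality holds when $\xi=1$ and $\theta\in[1,\kappa-1]$.

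To evaluate $I_0$, we average this equality over $\theta$ with the arcsine law of $[1,\kappa-1]$. The averages of $\log|x-\theta|$ for $x\in[1,\kappa-1]$ and of $\log\theta$ are, respectively,

$$\log\frac{\kappa-2}4\qquad\text{and}\qquad\log\frac{(\sqrt{\kappa-1}+1)^2}4.$$

The average of $\log|1-x/\theta|$ is thus $\log\varrho$ for $x\in[1,\kappa-1]$. It is zero for $x=\kappa$, by the symmetry $\theta\mapsto\kappa-\theta$. Hence $I_0=(1-\epsilon)\log\varrho$.

Choose $\xi$ so that $|\phi(t(\xi))|=\|\phi\|_\infty$, and let $\tilde\sigma$ be the image of $\sigma$ under $\zeta\mapsto t(\xi\zeta)$. Summing (4.6) over the $k$ zeros of $\phi$ yields

$$\epsilon\log\|\phi\|_\infty+\int\log|\phi|\,d\tilde\sigma\le k(1-\epsilon)\log\varrho. \tag{4.7}$$

*Step 3: use of orthogonality.* Let $z=x+i\eta$, with $x\in[1,\kappa]$ and $\eta=k^{-2}$. The polynomial $(\phi(z)-\phi(s))/(z-s)$ has degree $k-1$ in $s$, so that

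$$\int\frac{\phi(s)^2}{z-s}\,d\mu(s)=\phi(z)\int\frac{\phi(s)}{z-s}\,d\mu(s).$$

Put $b^2=\int\phi(s)^2|z-s|^{-2}\,d\mu(s)$. The imaginary part of the left side has modulus $\eta b^2$, and the right side has modulus at most $|\phi(z)|\,b$. Since $|z-s|\le\kappa$, we obtain

$$|\phi(x+i\eta)|\ge\eta b\ge\eta\|\phi\|_\mu/\kappa. \tag{4.8}$$

The measure $\sigma$ is dominated by arc length, and $1/t$ is affine in $\cos\vartheta$. Therefore $\tilde\sigma$ gives mass at most $C\sqrt\ell$ to any interval of length $2\ell$. For real $\theta$, this implies

$$\int\log\frac{|x+i\eta-\theta|}{|x-\theta|}\,d\tilde\sigma(x)\le C\int_0^\infty\frac{\eta^2\sqrt\ell\,d\ell}{\ell(\ell^2+\eta^2)}\le C\sqrt\eta=\frac Ck.$$

Summing over the zeros of $\phi$ and using (4.8), we get

$$(1-\epsilon)\log\bigl(\eta\|\phi\|_\mu/\kappa\bigr)\le\int\log|\phi|\,d\tilde\sigma+C.$$

Since $\epsilon/(1-\epsilon)=1/(\kappa-2)$, this inequality and (4.7) give (4.5). ∎

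### 4.3. Summation Over the Columns

*Proof of Theorem 4.1.* Normalize $\Sigma\subset[1,\kappa]$, and put $B=M^{-1/2}P^tM^{1/2}$. Then $R(B)=\mathscr H$ and $\|B\|_2\le p$. Since $M$ is diagonal, $M^{-1/2}P^te_l=M_{ll}^{-1/2}Be_l$.

Let $\phi_l$ be the residual polynomial for $P^te_l$ when this vector has grade greater than $k$, and put $\phi_l=0$ otherwise. Let $Q$ be the matrix with columns $\phi_l(A)Be_l$. If $u,u'$ are associated with $d,d'\in R(G)$, then (1.3) gives

$$\langle(Z-Z_{[k]})d,d'\rangle=\langle A^{-1/2}QA^{1/2}u,u'\rangle.$$

Hence $\mathrm{err}_k\le\sqrt\kappa\,\|Q\|_2$.

For $h>0$, write $Q=Q_1+Q_2$, where $Q_1$ retains the columns with $\|\phi_l\|_\infty\le h$. Expand these polynomials as $\phi_l=\sum_{j=0}^kc_{jl}T_j$ in the Chebyshev polynomials of $[1,\kappa]$, and put $c_{jl}=0$ for the other columns. We have $|c_{0l}|\le h$, $|c_{jl}|\le2h$, and

$$Q_1=\sum_{j=0}^kT_j(A)\,B\,\operatorname{diag}(c_{j1},\dots,c_{j\omega}).$$

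Thus $\|Q_1\|_2\le p(2k+1)h$. Each nonzero $\phi_l$ has its zeros in $[1,\kappa]$, so that $\|\phi_l\|_\infty\le(\kappa-1)^k$. Taking $h=(\kappa-1)^k$ makes $Q_2=0$ and proves (4.2).

Let now $\kappa>2$. We apply Lemma 4.3 to the normalized spectral measure of $Be_l$. Every column of $Q_2$ then has norm at most $Cpk^2\varrho^kh^{-1/(\kappa-2)}$, and therefore

$$\|Q\|_2\le p(2k+1)h+Cpk^2\sqrt\omega\,\varrho^kh^{-1/(\kappa-2)}.$$

The choice $h=(\sqrt\omega\,\varrho^k)^{(\kappa-2)/(\kappa-1)}$ gives (4.3). ∎

*Proof of Theorem 4.2.* The case $\kappa<2$ follows from (4.2).

Let $\kappa>2$ and $\epsilon>0$. If $k\ge(1+\epsilon)\log\omega/(2\log(1/\varrho))$, then $\sqrt\omega\,\varrho^k\le\varrho^{k\epsilon/(1+\epsilon)}$. For large $\omega$, (4.3) gives $\mathrm{err}_k<1$ for all such $k$. This proves the upper bound in (4.4).

For the lower bound, fix $h>1/\varrho$. Theorem 5.1(ii) below provides, for every large even $k$, an admissible problem of size $O(h^{2k})$ for which (4.1) fails. Hence $\liminf k^*(\omega)/\log\omega\ge1/(2\log h)$, and we let $h$ decrease to $1/\varrho$.

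Finally, $k^*$ is nondecreasing in $\kappa$, and $\rho_{\kappa-1}\to0$ as $\kappa\downarrow2$. This gives the assertion for $\kappa=2$. ∎

## 5. APPLICATION TO MULTICOMPONENT DIFFUSION

### 5.1. Stefan-Maxwell Systems

Consider $n$ species with positive mole fractions $X_j$, mass fractions $Y_j$, and symmetric binary diffusion coefficients $\mathscr D_{jl}>0$. The Stefan-Maxwell matrix $G=\Delta$ is defined by

$$\Delta_{jl}=-\frac{X_jX_l}{\mathscr D_{jl}}\quad(j\ne l),\qquad\Delta U=0, \tag{5.1}$$

where $U=(1,\dots,1)$. For given $X$, every symmetric matrix with negative off-diagonal entries and zero row sums has this form.

Here $\mathscr C=Y^\perp$, $R(\Delta)=U^\perp$, and $P^te_l=e_l-Y$. The matrix $Z$ is the diffusion matrix $D$, and its quadratic form on $U^\perp$ is proportional to the entropy production [3, Section 4.2]. We use the mixture-averaged preconditioner of [3, Section 4.4],

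$$M=\operatorname{diag}\Bigl(\frac{\Delta_{jj}}{1-Y_j}\Bigr). \tag{5.2}$$

Monotonicity can already fail for four species. Take $\mathscr D_{jl}=1$, $X=(4,4,1,1)/10$, and molecular weights $(1,1,36,36)$, so that $Y=(1,1,9,9)/20$. The vectors $h=(1,-1,0,0)$ and $(0,0,1,-1)$ are eigenvectors of $M^{-1}\Delta$, whose trace is $3$. This gives

$$\Sigma=\Bigl\{\frac{22}{36},\frac{29}{36},\frac{57}{36}\Bigr\},$$

where the largest eigenvalue belongs to $h$. The stationary method converges with factor $7/12$, but $57>22+29$, so $F_2$ is not monotone by Remark 3.2.

More precisely, the driving force $d=(1,1,-2,0)$ has grade two, with no component along $h$. By (3.6),

$$F_2(d)=Dd,\qquad F_2'(d)h=\Bigl(1-\frac{35\cdot28}{22\cdot29}\Bigr)Dh=-\frac{171}{319}\,Dh.$$

At $d$ the algorithm returns the exact velocities with zero residual. A small additional force between the two light species nevertheless moves them in the wrong direction.

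### 5.2. Sharpness for Stefan-Maxwell Matrices

We call a mixture *uniform* if $X_j=Y_j=1/n$ and $\Delta$ has constant diagonal. The preconditioner (5.2) is then a multiple of the identity, and $P$ is an orthogonal projector.

**THEOREM 5.1.** *Let $\kappa>2$. There are uniform mixtures, with positive binary diffusion coefficients and condition number at most $\kappa$, having the following properties.*

*(i) If $\kappa>\kappa_k$, the mixture can be chosen so that $F_k$ is not monotone.*

*(ii) If $h>1/\rho_{\kappa-1}$, then for every sufficiently large even $k$ the mixture can be chosen with $O(h^{2k})$ species and with $\langle Z_{[k]}v,v\rangle<0$ for some $v\in U^\perp$. The implied constant depends only on $\kappa$ and $h$.*

*Proof. Step 1: the matrix.* Put $a=2/\kappa<1$. Fix $0<\epsilon<1/5$ and a large integer $q$, and put $\eta=a/q$. We divide $n=(2q+1)N$ species, with $N\ge5$, into groups $I_0,I_1,I_2$ of sizes $N,qN,qN$. The group $I_0$ is arranged on a cycle.

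Let $\Delta=I-W$, where $W$ is symmetric with zero diagonal and has the following nonzero entries:

- $(1-a)(1-\epsilon)/2$ between species of $I_0$ at distance one;
- $(1-a)\epsilon/2$ between species of $I_0$ at distance two;
- $a/(qN)$ between $I_0$ and $I_1$;
- $(1-\eta)/(qN)$ between $I_1$ and $I_2$;
- $\eta/(qN-1)$ between distinct species of $I_2$.

All row sums of $W$ equal one, so that $\Delta U=0$ and the eigenvalues of $\Delta$ lie in $[0,2]$. We may take $M=I$. Some off-diagonal entries of $\Delta$ vanish, which will be corrected in Step 4.

The zero-sum vectors supported on $I_1$ and on $I_2$ have eigenvalues $1$ and $1+\eta/(qN-1)$, respectively. Those supported on $I_0$ give the eigenvalues $f(2\pi j/N)$, $1\le j<N$, where

$$f(x)=1-(1-a)\bigl((1-\epsilon)\cos x+\epsilon\cos2x\bigr).$$

On $[0,\pi]$, the function $f$ increases strictly from $a$ to $b=2-a-2\epsilon(1-a)$. Notice that $a+b<2$.

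On vectors which are constant on each group, $\Delta$ acts by the matrix

$$\begin{pmatrix}a&-a&0\\-\eta&1&\eta-1\\0&\eta-1&1-\eta\end{pmatrix}.$$

Its nonzero eigenvalues $\lambda'<\lambda$ are the roots of

$$\chi(t)=t^2-(2+a-\eta)t+(1-\eta)(2a+\eta).$$

They tend to $a$ and $2$ as $q\to\infty$, and $\chi(a)=\eta(1-a-\eta)$. For large $q$ we thus have $\lambda'>a$ and $\lambda>a+b$. In particular $\Sigma\subset[a,2]$, and the condition number is at most $\kappa$.

Let $v,v'\in U^\perp$ be the unit eigenvectors for $\lambda,\lambda'$ which are constant on each group. The number $c=\sum_{l\in I_0}v_l^2$ does not depend on $N$. It is positive, because the above tridiagonal matrix is irreducible.

*Step 2: proof of (i).* Take $S=\{f(2\pi j/N);\ 1\le j\le k\}\cup\{\lambda\}$. As $q,N\to\infty$, the first $k$ points tend to $a$ and the last one to $2=\kappa a$. This is the extremal configuration in the proof of Theorem 3.3. Hence $\Lambda_k>1$ for large $q$ and $N$ if $\kappa>\kappa_k$.

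*Step 3: proof of (ii).* Let $\Gamma=1$ on $[a,b]$ and, for other real $x$, put

$$\Gamma(x)=|\xi|+\sqrt{\xi^2-1},\qquad\xi=\frac{2x-a-b}{b-a}.$$

Since $\lambda>a+b$, we have $\Gamma(\lambda)>\Gamma(0)$. As $\epsilon\to0$ and $q\to\infty$, the value of $\xi$ at $\lambda$ tends to $\kappa/(\kappa-2)$, so that $\Gamma(\lambda)\to1/\rho_{\kappa-1}$. We fix $\epsilon$ and $q$ with $\Gamma(\lambda)<h$, and take $N=\lceil h^{2k}\rceil$. For large $k$ we have $N>4k$. Constants may now depend on $\kappa$, $\epsilon$, and $q$.

For $l\in I_1\cup I_2$, the vector $e_l-Y$ has grade at most three, and its column is exact when $k\ge3$. For all $l\in I_0$, it has the same spectral measure

$$\mu=\frac1N\sum_{j=1}^{N-1}\delta_{f(2\pi j/N)}+(v_l')^2\delta_{\lambda'}+v_l^2\delta_\lambda.$$

Let $\phi$ be the corresponding residual polynomial. Then

$$\langle Z_{[k]}v,v\rangle=\sum_lv_l\langle F_k(e_l-Y),v\rangle=\frac{1-c\,\phi(\lambda)}\lambda. \tag{5.3}$$

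We shall show that $\phi(\lambda)\to+\infty$ along even $k$.

Let $\nu$ be the image under $f$ of the uniform law on $[0,\pi]$. The $N$-point trapezoidal rule is exact for trigonometric polynomials of degree less than $N$. On polynomials of degree at most $2k$, the measure $\mu$ therefore agrees with $\nu+\mu'$, where

$$\mu'=-N^{-1}\delta_a+(v_l')^2\delta_{\lambda'}+v_l^2\delta_\lambda.$$

This measure is supported in $[a,\lambda]$ and has total variation at most $3/N$.

The density of $\nu$ is bounded below on $[a,b]$, because $f'$ is bounded. Expansion in Legendre polynomials, followed by Chebyshev's growth inequality outside $[a,b]$, gives

$$|g(x)|\le Ck\,\Gamma(x)^k\|g\|_\nu,\qquad\deg g\le k,\quad x\in\mathbb R. \tag{5.4}$$

We also use the theorem of Erdős and Turán [9, Chapters 3 and 4]: if a measure supported on $[a,b]$ has a density which is positive almost everywhere, its orthonormal polynomials $p_k$ satisfy

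$$|p_k(x)|^{1/k}\to\Gamma(x),\qquad x\in\mathbb R\setminus[a,b]. \tag{5.5}$$

Let $p_k$ be the orthonormal polynomials of $\nu$, and write the $k$th orthogonal polynomial of $\mu$ as $p_k+s$ with $\deg s<k$. Its orthogonality to $s$, together with (5.4), yields

$$\|s\|_\nu^2=-\int(p_k+s)s\,d\mu'\le\frac{Ck^2\Gamma(\lambda)^{2k}}N\,\|s\|_\nu\bigl(1+\|s\|_\nu\bigr).$$

Since $\Gamma(\lambda)<h$, the norm $\|s\|_\nu$ is exponentially small in $k$. By (5.4) and (5.5), $s(x)/p_k(x)\to0$ at $x=0$ and at $x=\lambda$. Hence

$$\phi(\lambda)=(1+o(1))\,\frac{p_k(\lambda)}{p_k(0)}.$$

The last quotient is positive for even $k$, and its $k$th root tends to $\Gamma(\lambda)/\Gamma(0)>1$. Thus (5.3) is negative for all large even $k$.

*Step 4: positive coefficients.* Replace $\Delta$ by $\Delta+\tau(I-UU^t/n)$ with $\tau>0$. The diagonal remains constant, and all off-diagonal entries become negative, so that the new matrix has the form (5.1). The eigenvectors are unchanged, and all nonzero eigenvalues are increased by $\tau$. The condition number therefore does not increase. Both $\Lambda_k$ and the expression (5.3) depend continuously on $\tau$, so the strict inequalities of Steps 2 and 3 persist for small $\tau$. ∎

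**REMARK 5.2.** Theorem 5.1 allows arbitrary positive binary diffusion coefficients, as does [3, Proposition 4.1]. We do not claim that its extremal mixtures arise from a molecular model. For the gallium arsenide mixture of [3, Table 1], the ratios of successive stationary errors approach $0.23$, which suggests that it lies in the safe range of Remark 3.4. We have not determined whether $k^*(\omega)$ is bounded at the critical value $\kappa=2$.
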